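\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Multi-Rate Sampling and the Optimal Complexity of\\ Nonconvex SGD with Heterogeneous Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many component gradients are needed to find an $\varepsilon$-stationary point of an average of $n$ nonconvex functions with smoothness constants $L_1,\dots,L_n$. The best known bound in terms of these constants is $\cO(n+\sqrt n\,\bar L\Delta_0/\varepsilon)$, where $\bar L$ is their arithmetic mean and $\Delta_0$ is the initial gap. It is attained by PAGE with importance sampling \citep{tyurin}, and it was recently shown to be optimal when all $L_i$ are equal \citep{peng}. We show that it is not optimal in general. If different functions are refreshed independently and at different rates, then $\bar L$ can be replaced by the power mean $(\frac1n\sum_iL_i^{2/3})^{3/2}$, which can be smaller by a factor of order $\sqrt n$. The bound improves further when the average is smoother than $\bar L$ suggests. We prove a matching lower bound for all randomized algorithms, for every $n$ and every choice of the smoothness constants, with no logarithmic gap. The same tools give the optimal complexity of federated optimization when each client has its own Hessian similarity constant.
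\end{abstract}

\section{Introduction}
This paper concerns the minimization of an average of many smooth nonconvex functions whose smoothness constants differ widely. This happens in empirical risk minimization when the data points have different scales, and in federated learning when some clients are less typical than others. A method should spend more of its effort on the gradients that change quickly. We ask how much can be gained in this way.

\subsection{Finite-sum optimization with heterogeneous smoothness}
The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},
\end{equation}
where $f_i$ is $L_i$-smooth, $f$ is $L_-$-smooth, and $f(x^0)-\inf f\le\Delta_0$. A \emph{query} $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A random point $\widehat x$ is \emph{$\varepsilon$-stationary} if $\E\norm{\nabla f(\widehat x)}^2\le\varepsilon$. The \emph{complexity} of an algorithm is the expected number of queries it uses to produce such a point. We write $[n]:=\{1,\dots,n\}$ and
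\[
\bar L:=\frac1n\sum_{i=1}^nL_i,\qquad L_{2/3}:=\Big(\frac1n\sum_{i=1}^nL_i^{2/3}\Big)^{3/2}\le\bar L .
\]

\subsection{Related work}
{\bf From the quadratic mean to the arithmetic mean.} Gradient descent (GD) has complexity $\cO(n+nL_-\Delta_0/\varepsilon)$. SPIDER \citep{spider} and PAGE \citep{page}, which build on the SARAH estimator \citep{sarah}, achieve $\cO(n+\sqrt nL_+\Delta_0/\varepsilon)$, where the mean-squared smoothness constant $L_+$ is at most the quadratic mean of the $L_i$. Following work on arbitrary sampling by \citet{horvath}, \citet{tyurin} analyzed PAGE with a general unbiased sampling. With importance sampling, their main theorem gives $\cO(n+\sqrt n\bar L\Delta_0/\varepsilon)$. To our knowledge, this dependence on the $L_i$ has not been improved since.

{\bf Optimal, but only for equal constants.} The rate of PAGE is optimal in terms of $L_+$ \citep{spider,zhougu,page}. When each $f_i$ is individually $L$-smooth, a gap of $\sqrt n$ remained until \citet{peng} proved the lower bound $\Omega(n+\sqrt nL\Delta_0/\varepsilon)$ for all randomized algorithms. \citet{wu} extended their construction to higher-order oracles. These results use one constant for all components. For strongly convex sums, upper and lower bounds with different $L_i$ were obtained by \citet{wangzhang}.

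{\bf Local estimators and similar clients.} Separate PAGE estimators, each with its own probability, appear in the distributed method EF21-PAGE \citep{ef21}, where they are combined with communication compression. Similarity of the Hessians is exploited by \citet{szlendak}, \citet{tyurin}, \citet{oko} and \citet{jiang}. Their rates involve the largest or the mean-squared dissimilarity of the functions.

{\bf Our goal.} We seek the complexity of \eqref{eq:problem}, up to a universal factor, as a function of \emph{all} the constants $L_-,L_1,\dots,L_n$.

\subsection{Summary of contributions}
$\bullet$ We analyze a multi-rate version of PAGE in which each group of functions has its own sampling and its own refresh probability (Theorem~\ref{thm:main}). The main theorem of \citet{tyurin} is the case of one group.

\noindent$\bullet$ For $L_1\ge\dots\ge L_n$, the method has complexity at most $n+15\cL_*\Delta_0/\varepsilon$ (Corollary~\ref{cor:opt}), where
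\begin{equation}\label{eq:Lstar}
\cL_*:=\min_{0\le k\le n}\Big\{kL_-+\frac1n\Big(\sum_{i>k}L_i^{2/3}\Big)^{3/2}\Big\}\le\min\{\sqrt nL_{2/3},\,nL_-\}.
\end{equation}
This can improve on importance sampling by a factor of order $\sqrt n$. It can improve on the main theorem of \citet{tyurin}, \emph{optimized over all samplings}, by a factor of order $n^{1/4}$ (Proposition~\ref{prop:sep}).

\noindent$\bullet$ Every randomized algorithm needs $\Omega(n+\cL_*\Delta_0/\varepsilon)$ queries, for every choice of the smoothness constants (Theorem~\ref{thm:lower}). The nonconvex rate of \citet{peng} is the case $L_-=L_1=\dots=L_n$. Our proof does not use their result.

\noindent$\bullet$ We obtain matching upper and lower bounds for clients with different Hessian similarity constants (Theorem~\ref{thm:fl}).

\begin{table}[t]
\centering
\caption{Complexities of the form $n+X\Delta_0/\varepsilon$ under Assumptions~\ref{as:low}--\ref{as:Li}, up to universal factors.}
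\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|lcl|}
\hline
Result & $X$ & Comment\\
\hline
PAGE \citep{page} & $\sqrt n\,(\frac1n\sum_iL_i^2)^{1/2}$ & uniform sampling\\
PAGE \citep{tyurin} & $\sqrt n\,(\frac1n\sum_iL_i)$ & importance sampling\\
Corollary~\ref{cor:opt} (new) & $\cL_*\le\sqrt n\,(\frac1n\sum_iL_i^{2/3})^{3/2}$ & multi-rate sampling\\
\hline
Lower bound \citep{peng} & $\sqrt nL_1$ & equal constants\\
Lower bound, Theorem~\ref{thm:lower} (new) & $\cL_*$ & arbitrary constants\\
\hline
\end{tabular}
\end{table}

\section{Assumptions}
A function is called $L$-smooth if its gradient is $L$-Lipschitz on $\R^d$.
\begin{assumption}\label{as:low}
The value $f^*:=\inf f$ is finite, and $f(x^0)-f^*\le\Delta_0$.
\end{assumption}
\begin{assumption}\label{as:L}
The function $f$ is $L_-$-smooth, with $L_->0$.
\end{assumption}
\begin{assumption}\label{as:Li}
Each $f_i$ is $L_i$-smooth, with $L_1\ge\dots\ge L_n>0$.
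\end{assumption}
Assumption~\ref{as:Li} makes $f$ $\bar L$-smooth, so whenever it is in force we take $L_-\le\bar L$.

\subsection{Samplings and their smoothness constants}
The notions of this subsection are due to \citet{tyurin}. We apply them to each group of a partition $[n]=I_1\cup\dots\cup I_K$. Let $n_k:=|I_k|$ and $\bar f_k:=\frac1{n_k}\sum_{i\in I_k}f_i$.

\begin{assumption}[Weighted $AB$ inequality]\label{as:AB}
Group $k$ has a random map $\bS_k$, called a sampling, constants $A_k,B_k\ge0$, and positive weights $(w_i)_{i\in I_k}$ with sum one. For all vectors $a=(a_i)_{i\in I_k}$ with mean $\bar a$,
\[
\E\,\bS_k(a)=\bar a,\qquad \E\norm{\bS_k(a)-\bar a}^2\le A_k\sum_{i\in I_k}\frac{\norm{a_i}^2}{n_k^2w_i}-B_k\norm{\bar a}^2 .
\]
\end{assumption}
Taking $a_i=n_kw_i\bar a$ shows that $A_k\ge B_k$. A sampling reads only the inputs in a random set of indices, which is drawn independently of the inputs. The expected size of this set is denoted by $|\bS_k|$.

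\begin{definition}\label{def:V}
Let $L_{k,+}$ and $L_{k,\pm}$ be constants such that, for all $x,y$ and $a_i=\nabla f_i(x)-\nabla f_i(y)$,
\[
\sum_{i\in I_k}\frac{\norm{a_i}^2}{n_k^2w_i}\le L_{k,+}^2\norm{x-y}^2,\qquad
\sum_{i\in I_k}\frac{\norm{a_i}^2}{n_k^2w_i}-\norm{\bar a}^2\le L_{k,\pm}^2\norm{x-y}^2 .
\]
We set $V_k:=(A_k-B_k)L_{k,+}^2+B_kL_{k,\pm}^2$.
\end{definition}
For these $a_i$, the variance bound in Assumption~\ref{as:AB} is at most $V_k\norm{x-y}^2$.

\subsection{The effective smoothness constant}
The next definition supplies the parameters of both the optimal method and the hard instance.
\begin{definition}\label{def:rates}
For $\lambda>0$ and $\lambda_1\ge\dots\ge\lambda_n>0$, let
\[
\cL(\lambda;\lambda_1,\dots,\lambda_n):=\min_{0\le k\le n}\Big\{k\lambda+\frac1n\Big(\sum_{i>k}\lambda_i^{2/3}\Big)^{3/2}\Big\}.
\]
Let $\Lambda>0$ be the unique number for which the weights
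\[
\alpha_i:=\min\Big\{\frac\lambda\Lambda,\Big(\frac{\lambda_i}{n\Lambda}\Big)^{2/3}\Big\}
\]
have sum one. The \emph{rates} are $\pi_i:=\Lambda\alpha_i/\lambda\in(0,1]$.
\end{definition}
Thus $\pi_i$ is proportional to $\lambda_i^{2/3}$, truncated at one. Unless stated otherwise, we take $\lambda=L_-$ and $\lambda_i=L_i$, so that $\cL=\cL_*$.

\begin{lemma}\label{lem:rates}
We have $\cL\le\Lambda\le\frac54\cL$ and
\begin{equation}\label{eq:rates}
\sum_{i=1}^n\pi_i=\frac\Lambda\lambda,\qquad n\lambda\pi_i\sqrt{\alpha_i}\le\lambda_i,\qquad \frac1{n^2}\sum_{i:\,\pi_i<1}\frac{\lambda_i^2}{\pi_i^2}\le\lambda^2 .
\end{equation}
Moreover, $\cL_*\ge L_-$. If $L_-=\bar L$, then $\cL_*\ge\sqrt{n/2}\,L_{2/3}$.
\end{lemma}

\section{A Multi-Rate Analysis of PAGE}
In PAGE, one coin decides when all $n$ gradients are recomputed. A function whose gradient hardly changes is therefore refreshed as often as any other. Algorithm~\ref{alg} gives each group its own coin.

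\begin{algorithm}[h]
\caption{Multi-Rate PAGE}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} point $x^0$, stepsize $\gamma>0$, groups $I_1,\dots,I_K$, probabilities $p_1,\dots,p_K\in(0,1]$
\STATE $g_k^0=\nabla\bar f_k(x^0)$ for all $k\in[K]$
\FOR{$t=0,1,\dots$}
\STATE $x^{t+1}=x^t-\gamma g^t$, where $g^t=\sum_k\frac{n_k}ng_k^t$
\STATE For each $k$, with all coins and samplings drawn independently, set
\begin{equation}\label{eq:est}
g_k^{t+1}=\begin{cases}\nabla\bar f_k(x^{t+1})&\text{with probability }p_k,\\
g_k^t+\bS_k^t\big(\{\nabla f_i(x^{t+1})-\nabla f_i(x^t)\}_{i\in I_k}\big)&\text{otherwise.}\end{cases}
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:low}--\ref{as:AB}, run Algorithm~\ref{alg} with
\[
\gamma\le\big(L_-+\sqrt{\cV}\big)^{-1},\qquad \cV:=\sum_{k=1}^K\frac{n_k^2}{n^2}\,\frac{1-p_k}{p_k}\,V_k .
\]
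If $\widehat x^T$ is drawn uniformly from $x^0,\dots,x^{T-1}$, then $\E\norm{\nabla f(\widehat x^T)}^2\le\frac{2\Delta_0}{\gamma T}$.
\end{theorem}

For $K=1$ this is the main theorem of \citet{tyurin}. For $K>1$, the gain comes from the \emph{squared} weights $n_k^2/n^2$. The errors of different groups are dependent, since they all affect the iterates. They are nevertheless exactly uncorrelated (Lemma~\ref{lem:err}), so their variances add.

An update \eqref{eq:est} of all groups costs at most $\sum_k(p_kn_k+2|\bS_k|)$ queries in expectation. If $\cV\le L_-^2$, we can take $\gamma=1/(2L_-)$ and $T=\lceil4L_-\Delta_0/\varepsilon\rceil$. At most $T-1$ updates are needed, so the complexity is at most
\begin{equation}\label{eq:cost}
n+\frac{4L_-\Delta_0}\varepsilon\sum_{k=1}^K\big(p_kn_k+2|\bS_k|\big).
\end{equation}

\subsection{\textit{Independent} sampling with optimal rates}
\begin{corollary}\label{cor:opt}
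Let Assumptions~\ref{as:low}--\ref{as:Li} hold. Take the groups $I_i=\{i\}$ and $p_i=\pi_i$. Let $\bS_i(a)$ equal $a/p_i$ with probability $p_i$, and zero otherwise. With $\gamma=1/(2L_-)$, Algorithm~\ref{alg} has complexity at most
\[
n+\frac{15\,\cL_*\Delta_0}\varepsilon\le n+\frac{15\sqrt n\,L_{2/3}\Delta_0}\varepsilon .
\]
\end{corollary}
\begin{proof}
Here $A_i=(1-p_i)/p_i$, $B_i=0$, $L_{i,+}=L_i$ and $|\bS_i|=p_i$. By \eqref{eq:rates},
\begin{equation}\label{eq:Vsingle}
\cV=\frac1{n^2}\sum_{i=1}^n\frac{(1-p_i)^2}{p_i^2}L_i^2\le L_-^2 .
\end{equation}
The sum in \eqref{eq:cost} equals $3\Lambda/L_-$, and $12\Lambda\le15\cL_*$.
\end{proof}

Formula \eqref{eq:Vsingle} explains the exponent. One factor $1/p_i$ is the variance of a sampled difference. The other is the time for which that error survives. Minimizing $\sum_iL_i^2/p_i^2$ for a fixed $\sum_ip_i$ gives $p_i\propto L_i^{2/3}$. In Example~\ref{ex:profiles}, the gain over $\sqrt n\bar L$ is of order $\sqrt n$.

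It is not necessary to store $n$ vectors. Round $\max\{\pi_i,1/n\}$ up to a power of two, call the result $p_i$, and group the indices with equal $p_i$. A group with value $p$ is refreshed with probability $p$ and uses $\bS_k(a)=\frac1{n_kp}\sum_{i\in I_k}\xi_ia_i$, with independent $\xi_i\sim\mathrm{Bernoulli}(p)$. Then we can take $V_k=\frac{1-p}{pn_k^2}\sum_{i\in I_k}L_i^2$, so \eqref{eq:Vsingle} still holds. Since $\sum_i\pi_i\ge1$, we have $\sum_ip_i\le4\sum_i\pi_i$. Hence $1+\log_2n$ estimators suffice, at the price of a factor of four.

\subsection{\textit{Stratified} sampling}
Theorem~\ref{thm:main} also improves the rates that depend on the Hessian variances $L_{k,\pm}$. Fix any partition and any weights. In group $k$, draw $\tau_k$ indices independently from $(w_i)_{i\in I_k}$ and average the vectors $a_i/(n_kw_i)$. This sampling has $A_k=B_k=1/\tau_k$ and $|\bS_k|\le\tau_k$.

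\begin{corollary}\label{cor:strat}
Let Assumptions~\ref{as:low}--\ref{as:Li} hold, and put $\cL_\pm:=\frac1n\big(\sum_kn_kL_{k,\pm}^{2/3}\big)^{3/2}$. For suitable $\tau_k$ and $p_k$, Algorithm~\ref{alg} has complexity at most $n+12(KL_-+\cL_\pm)\Delta_0/\varepsilon$.
\end{corollary}
\begin{proof}
Let $\beta_k:=n_k^{3/2}L_{k,\pm}/n$, so that $\sum_k\beta_k^{2/3}=\cL_\pm^{2/3}$. Take $\tau_k=1+\lfloor\cL_\pm^{1/3}\beta_k^{2/3}/L_-\rfloor$ and $p_k=\tau_k/(\tau_k+n_k)$. Then $\cV=\sum_k\beta_k^2/\tau_k^2\le L_-^2$. The sum in \eqref{eq:cost} is at most $3\sum_k\tau_k\le3(K+\cL_\pm/L_-)$.
\end{proof}
For groups of equal size, $\cL_\pm=\sqrt n(\frac1K\sum_kL_{k,\pm}^{2/3})^{3/2}$. The stratified bound of \citet{tyurin} has the larger quantity $\sqrt n(\frac1K\sum_kL_{k,\pm}^2)^{1/2}$ in its place.

\subsection{The power of $K>1$}
One may ask whether a better sampling gives the same improvement with a single coin. For $K=1$ we drop the index $k$. An iteration then costs at least $pn+(1-p)|\bS|$ queries in expectation. Multiplying by the number of iterations prescribed by Theorem~\ref{thm:main} gives at least $2X(p,\bS)\Delta_0/\varepsilon$, where
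\[
X(p,\bS):=\big(pn+(1-p)|\bS|\big)\Big(L_-+\sqrt{\tfrac{1-p}pV}\Big).
\]
\begin{proposition}\label{prop:sep}
For every perfect square $n\ge4$ there is a problem with $\cL_*\le3n^{-1/4}$ on which $X(p,\bS)\ge\frac12$ for every $p\in(0,1]$, every sampling satisfying Assumption~\ref{as:AB}, and all valid smoothness constants.
\end{proposition}

\subsection{Analysis under the P\L{} condition}
\begin{assumption}\label{as:pl}
For some $\mu\in(0,L_-]$ and all $x$, we have $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^*)$.
\end{assumption}
\begin{theorem}\label{thm:pl}
Under Assumptions~\ref{as:low}--\ref{as:pl}, if $\gamma\le\min\{(L_-+\sqrt{2\cV})^{-1},\,\min_kp_k/(2\mu)\}$, then the iterates of Algorithm~\ref{alg} satisfy $\E f(x^T)-f^*\le(1-\gamma\mu)^T\Delta_0$.
\end{theorem}
Use the samplings of Corollary~\ref{cor:opt} with $p_i=\max\{\pi_i,\mu/L_-\}$. Then \eqref{eq:Vsingle} holds, $\gamma=1/(3L_-)$ is admissible, and an iteration costs at most $3(\Lambda+n\mu)/L_-$ queries in expectation. An expected gap of $\varepsilon<\Delta_0$ is therefore reached with $\cO\big(n+(n+\cL_*/\mu)\log(\Delta_0/\varepsilon)\big)$ queries. We do not claim that this P\L{} rate is optimal.

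\section{A Matching Lower Bound}
We now allow any randomized algorithm. Its indices, query points, stopping time and output may be arbitrary measurable functions of a random seed and the previous answers. It knows all the constants in the assumptions.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,c>0$ with the following property. Let $n\ge1$, $L_1\ge\dots\ge L_n>0$, $0<L_-\le\bar L$ and $0<\varepsilon\le c_0L_-\Delta_0$. Suppose that an algorithm returns an $\varepsilon$-stationary point of every problem, in every dimension, that satisfies Assumptions~\ref{as:low}--\ref{as:Li} with these constants. Then on some such problem its expected number of queries is at least
\[
c\Big(n+\frac{\cL_*\Delta_0}\varepsilon\Big).
\]
\end{theorem}

Together with Corollary~\ref{cor:opt}, this shows that the minimax complexity is $\Theta(n+\cL_*\Delta_0/\varepsilon)$. If only the $L_i$ are prescribed, then $L_-=\bar L$, and by Lemma~\ref{lem:rates} the complexity is $\Theta(n+\sqrt nL_{2/3}\Delta_0/\varepsilon)$. These are worst-case statements. A particular problem with small Hessian variances can be easier, as Corollary~\ref{cor:strat} shows.

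The bound for equal constants, applied to the first $k$ functions, gives only the coefficient $\max_kk^{3/2}L_k/n$, and only when $L_-$ is not restricted. This can be smaller than $\cL_*$ by an unbounded factor (Example~\ref{ex:profiles}). A tight instance has to make the functions of all scales hard at the same time.

Our instance does so with a scalar \emph{clock} variable, which has to travel from $0$ to $T$. The function $f_i$ holds a sequence of secret \emph{keys} of weight $\alpha_i$. Each key is valid for about $1/\pi_i$ units of time, and a query shows only the keys near its clock value. To advance by one unit, the algorithm must present valid keys of total weight above $1/2$. Since $\alpha_i/\pi_i=L_-/\Lambda$ for every $i$, all queries are equally useful, and $\Omega(T\Lambda/L_-)$ of them are needed. A chain of secret \emph{tokens} prevents the algorithm from jumping ahead.

Chains of hidden directions with flat gates come from \citet{carmon}. Spreading each link over all components is the idea of \citet{peng}, who use tables of weakly biased signs. They and \citet{wu} also compare the true oracle with a censored one, as we do. The new elements here are the clock and the keys with different lifetimes.

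\section{Heterogeneous Similarity: Application to Federated Learning}
Let $f_i$ now be the loss of client $i$. We replace Assumption~\ref{as:Li} by a bound on how far each client is from the average.
\begin{assumption}\label{as:sim}
Each $f_i-f$ is $\delta_i$-smooth, with $\delta_1\ge\dots\ge\delta_n>0$.
\end{assumption}
Under this assumption, the uniform-sampling bound of \citet{tyurin} gives the coefficient $L_-+\sqrt n(\frac1n\sum_i\delta_i^2)^{1/2}$ in front of $\Delta_0/\varepsilon$. Define
\[
\cL_\delta:=\cL\big(\min\{L_-,\delta_n\};\delta_1,\dots,\delta_n\big)\le\sqrt n\Big(\frac1n\sum_{i=1}^n\delta_i^{2/3}\Big)^{3/2}.
\]
\begin{theorem}\label{thm:fl}
For $0<\varepsilon\le c_0L_-\Delta_0$, the minimax complexity of randomized algorithms under Assumptions~\ref{as:low}, \ref{as:L} and \ref{as:sim} is
\[
\Theta\Big(n+\frac{(L_-+\cL_\delta)\Delta_0}\varepsilon\Big).
\]
It is attained by a method that makes $\cO(n+\cL_\delta\Delta_0/\varepsilon)$ expected queries to the clients other than client $n$.
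\end{theorem}
When $\delta_n<L_-$, the method takes local steps on the most typical client and tracks the differences $f_i-f_n$ with the multi-rate estimator. The use of one distinguished client is familiar from gradient sliding \citep{kovalev}; see also \citet{jiang}.

\appendix

\section{Auxiliary Facts}
\begin{enumerate}
\item If $x^+=x-\gamma g$, then Assumption~\ref{as:L} gives the inequality of \citet{page},
\begin{equation}\label{eq:descent}
f(x^+)\le f(x)-\frac\gamma2\norm{\nabla f(x)}^2-\Big(\frac1{2\gamma}-\frac{L_-}2\Big)\norm{x^+-x}^2+\frac\gamma2\norm{g-\nabla f(x)}^2 .
\end{equation}
It follows from the quadratic upper bound on $f$ and the identity $2\inp ab=\norm a^2+\norm b^2-\norm{a-b}^2$.

\item Consider $T$ such steps, starting at $x^0$. Suppose that the expected sum of the squared errors $\norm{g-\nabla f(x)}^2$ is at most $U$ times the expected sum of the squared step lengths. If $\gamma\le(L_-+\sqrt U)^{-1}$, then the starting point $\widehat x$ of a uniformly chosen step satisfies
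\begin{equation}\label{eq:sum}
\E\norm{\nabla f(\widehat x)}^2\le\frac{2\Delta_0}{\gamma T}.
\end{equation}
To see this, sum \eqref{eq:descent} and use $\gamma L_-+\gamma^2U\le1$.

\item A nonnegative differentiable function has zero gradient wherever it vanishes.
\end{enumerate}

\section{Examples of Optimization Problems}
\begin{example}\label{ex:profiles}
If $L_1=1$ and $L_i=n^{-3/2}$ for $i\ge2$, then $\sqrt n\bar L\ge n^{-1/2}$, while $\cL_*\le2^{3/2}/n$.

If $L_i=i^{-3/2}$ and $L_-=\bar L$, then $\sqrt n\bar L=\Theta(n^{-1/2})$ and $\max_kk^{3/2}L_k/n=1/n$, while $\cL_*=\Theta(n^{-1}\log^{3/2}n)$. In this case neither the earlier upper bound nor the reduction to equal constants is tight.
\end{example}

\begin{example}\label{ex:sep}
Let $n=m^2$ with $m\ge2$, and let $x=(x_0,\dots,x_{m+2})$. Define
\[
f_i(x)=\sin x_0\sin x_i+\tfrac12x_{m+1}^2\quad(i\le m),\qquad f_i(x)=\tfrac12m^{-3/2}x_{m+2}^2\quad(i>m).
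\]
The Hessian of $\sin a\sin b$ has eigenvalues $\cos(a+b)$ and $-\cos(a-b)$. Hence $L_i=1$ for $i\le m$, $L_i=m^{-3/2}$ for $i>m$, and the smallest valid $L_-$ is $1/m$. Since $\sum_iL_i^{2/3}\le2m$, we get $\cL_*\le(2m)^{3/2}/n\le3n^{-1/4}$.
\end{example}

\section{Missing Proofs}
\begin{lemma}\label{lem:err}
Apply \eqref{eq:est}, with $g_k^0=\nabla\bar f_k(x^0)$, along any square-integrable sequence $(x^t)$ in which $x^{t+1}$ is determined before the coins and samplings of step $t$ are drawn. Let
\[
e_k^t:=g_k^t-\nabla\bar f_k(x^t),\qquad E_k^t:=\frac{n_k^2}{n^2}\E\norm{e_k^t}^2,\qquad r^t:=\E\norm{x^{t+1}-x^t}^2 .
\]
Then
\begin{equation}\label{eq:rec}
\E\norm{g^t-\nabla f(x^t)}^2=\sum_{k=1}^KE_k^t,\qquad E_k^{t+1}\le(1-p_k)\Big(E_k^t+\frac{n_k^2}{n^2}V_kr^t\Big).
\end{equation}
Consequently, $\sum_{t<T}\E\norm{g^t-\nabla f(x^t)}^2\le\cV\sum_{t<T}r^t$ for every $T$.
\end{lemma}
\begin{proof}
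Let $\E_t$ denote expectation conditional on everything that precedes the draws of step $t$. We have $e_k^{t+1}=0$ with probability $p_k$, and $e_k^{t+1}=e_k^t+\zeta_k^t$ otherwise, where $\zeta_k^t$ is the error of the sampling. By Assumption~\ref{as:AB} and Definition~\ref{def:V},
\[
\E_t\zeta_k^t=0,\qquad \E_t\norm{\zeta_k^t}^2\le V_k\norm{x^{t+1}-x^t}^2 .
\]
This proves the inequality in \eqref{eq:rec} and shows that $\E_te_k^{t+1}=(1-p_k)e_k^t$.

For $k\ne l$, the vectors $e_k^{t+1}$ and $e_l^{t+1}$ are conditionally independent. Therefore
\[
\E\inp{e_k^{t+1}}{e_l^{t+1}}=(1-p_k)(1-p_l)\,\E\inp{e_k^t}{e_l^t}.
\]
The errors are zero at $t=0$, so these expectations vanish for all $t$. Expanding the squared norm of $g^t-\nabla f(x^t)=\sum_k\frac{n_k}ne_k^t$ gives the identity in \eqref{eq:rec}. For the last claim, unroll the recursion and use $\sum_{j\ge1}(1-p_k)^j=(1-p_k)/p_k$.
\end{proof}

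\begin{proof}[Proof of Theorem~\ref{thm:main}]
The iterates and estimators are square-integrable by induction. By Lemma~\ref{lem:err}, inequality \eqref{eq:sum} applies with $U=\cV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Let $\Phi_t:=\E f(x^t)-f^*+\gamma\sum_kE_k^t/p_k$. From \eqref{eq:descent}, \eqref{eq:rec} and Assumption~\ref{as:pl},
\[
\Phi_{t+1}\le(1-\gamma\mu)\big(\E f(x^t)-f^*\big)+\gamma\sum_k\Big(1-\frac{p_k}2\Big)\frac{E_k^t}{p_k}-\Big(\frac1{2\gamma}-\frac{L_-}2-\gamma\cV\Big)r^t .
\]
The conditions on $\gamma$ make the last bracket nonnegative and give $p_k/2\ge\gamma\mu$. Thus $\Phi_{t+1}\le(1-\gamma\mu)\Phi_t$. Finally, $\Phi_0\le\Delta_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
We use Example~\ref{ex:sep}. If $p\ge1/2$ or $|\bS|\ge m/2$, then $pn+(1-p)|\bS|\ge m/2$, and the claim follows from $L_-\ge1/m$. So assume that $p<1/2$ and $|\bS|<m/2$.

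Let $e_0,e_1,\dots$ be the coordinate vectors. The difference $\nabla f_i(te_0)-\nabla f_i(0)$ equals $(\sin t)e_i$ for $i\le m$ and zero for $i>m$. Letting $t\to0$ in Definition~\ref{def:V} gives
\begin{equation}\label{eq:Vlow}
V\ge\frac A{n^2}\sum_{i\le m}\frac1{w_i}-\frac{Bm}{n^2}.
\end{equation}
Now take independent uniform signs $\xi_1,\dots,\xi_m$. Set $a_i=\xi_ie_0$ for $i\le m$ and $a_i=0$ for $i>m$. Let $Z:=\inp{e_0}{\bS(a)}$ and $Y:=\sum_i\xi_i$. Let $Y'$ be the sum of those signs that the sampling reads.

Unbiasedness gives $\E[Z\mid\xi]=Y/n$. Averaging Assumption~\ref{as:AB} over $\xi$ and using \eqref{eq:Vlow}, we get
\[
V\ge\E(Z-Y/n)^2=\E Z^2-m/n^2 .
\]
Given the randomness of the sampling, the unread signs are independent of $Z$. Hence $\E[ZY']=\E[ZY]=m/n$. Also $\E(Y')^2\le|\bS|$, so the Cauchy--Schwarz inequality gives $\E Z^2\ge m^2/(n^2|\bS|)=1/(n|\bS|)$. Since $|\bS|<m/2$, it follows that $V\ge1/(2n|\bS|)$. Finally,
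\[
X(p,\bS)\ge2\sqrt{p(1-p)n|\bS|}\,\sqrt{\tfrac{1-p}pV}\ge\sqrt2\,(1-p)\ge\tfrac12 .\qedhere
\]
\end{proof}

\section{The Optimal Choice of the Rates}
\begin{proof}[Proof of Lemma~\ref{lem:rates}]
As a function of $\Lambda$, the sum $\sum_i\alpha_i$ is continuous and decreases strictly from $\infty$ to $0$. So $\Lambda$ is well defined. Let $u_k:=k\lambda/\Lambda$ and $v_k:=(\sum_{i>k}\lambda_i^{2/3})^{3/2}/(n\Lambda)$. Since the $\lambda_i$ are sorted,
\[
1=\sum_i\alpha_i=\min_k\big(u_k+v_k^{2/3}\big),\qquad \frac\cL\Lambda=\min_k(u_k+v_k).
\]
At a minimizer of the first expression we have $v_k\le1$, hence $v_k\le v_k^{2/3}$ and $\cL\le\Lambda$. The inequality $v^{2/3}\le v+\frac4{27}$, valid for all $v\ge0$, gives $\cL/\Lambda\ge\frac{23}{27}\ge\frac45$.

The first relation in \eqref{eq:rates} is immediate. Next, $n\lambda\pi_i\sqrt{\alpha_i}=n\Lambda\alpha_i^{3/2}\le\lambda_i$, with equality if $\pi_i<1$. For such $i$ we get $\lambda_i^2/(n\pi_i)^2=\lambda^2\alpha_i$, which proves the third relation.

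In \eqref{eq:Lstar}, the terms with $k\ge1$ are at least $L_-$, and the term with $k=0$ is at least $\bar L\ge L_-$. Finally, H\"older's inequality gives $\frac1n(\sum_{i\le k}L_i^{2/3})^{3/2}\le\sqrt k\bar L\le k\bar L$. Together with $(u+v)^{3/2}\le\sqrt2(u^{3/2}+v^{3/2})$, this yields $\sqrt nL_{2/3}\le\sqrt2\cL_*$ when $L_-=\bar L$.
\end{proof}

\section{Missing Proofs: The Lower Bound}
In this section, $\lambda$ and $\lambda_1,\dots,\lambda_n$ are arbitrary, and $\Lambda,\alpha_i,\pi_i$ are those of Definition~\ref{def:rates}. Let $P:=\sum_i\pi_i=\Lambda/\lambda$, so that $\alpha_i=\pi_i/P$.

\subsection{The construction}
Fix once and for all a nondecreasing $h\in C^\infty(\R)$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. Constants that depend only on $h$ are called universal. Define
\[
b(a):=h(2-|a|),\qquad \sigma(a):=2+\int_0^ab,\qquad H(a):=\int_a^{a+1}h .
\]
These functions have the following properties.
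\begin{itemize}
\item The function $b$ equals $1$ for $|a|\le1$ and $0$ for $|a|\ge2$. Also $0\le\sigma\le4$ and $0\le H\le1$.
\item The derivative $H'(a)=h(a+1)-h(a)$ vanishes for $|a|\ge1$. By telescoping,
\begin{equation}\label{eq:unity}
\sum_{t\in\mathbb Z}H'(s-t)=1,\qquad \sum_{t\le0}H'(s-t)=1-h(s).
\end{equation}
\item In any dimension, $w\mapsto b(\norm w)$ is smooth, its first two derivatives have universally bounded norms, and its gradient is a nonpositive multiple of $w$.
\end{itemize}

Let $T$ and $D$ be positive integers, and let $M\ge4$ be a universal constant to be fixed below. For $i\in[n]$ and $t\in[T]$, set
\[
\ell_i:=M/\pi_i\ge M,\qquad j_i(t):=\lfloor t/\ell_i+1/2\rfloor\in\{0,\dots,T\}.
\]
The variable is $x=(s,y,z)$. Here $s\in\R$ is the clock, $y=(y_t)_{t\in[T]}$ and $z=(z_{ij})_{i\in[n],\,0\le j\le T}$, with blocks $y_t,z_{ij}\in\R^D$. The \emph{secrets} are the tokens $v_t$ and the keys $u_{ij}$, one for each block. Each secret is a standard basis vector of $\R^D$. The \emph{gates} are
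\[
\theta_t:=b(4\norm{y_t-v_t}),\qquad \eta_t:=b(8\norm{y_t-v_t}),\qquad \kappa_{ij}:=b\big(4\norm{z_{ij}/\sqrt{\alpha_i}-u_{ij}}\big).
\]
We put $\theta_t=\eta_t=1$ for $t\le0$ and $\theta_t=\eta_t=0$ for $t>T$. For every integer $t$, $\eta_t>0$ implies $\theta_t=1$. Let
\[
\Gamma_t:=h\Big(4\sum_{i=1}^n\alpha_i\kappa_{i,j_i(t)}-2\Big),\qquad \chi_{ij}:=b(s/\ell_i-j)\,b(\norm z/\ell_i).
\]
Thus $\Gamma_t$ tests the keys that are valid at time $t$, and $\chi_{ij}$ is the window in which the key $u_{ij}$ is visible. Define
\begin{align*}
Q_i&:=-\sqrt{\alpha_i}\sum_{j=0}^T\chi_{ij}\inp{u_{ij}}{z_{ij}},\\
W&:=-\sum_{t=1}^Tb(s-t)\,h(\theta_{t-1}+\theta_t+\theta_{t+1})\,\Gamma_t\,\sigma(\inp{v_t}{y_t}),\\
R&:=\int_0^s(2h-1)-2\sum_{t=1}^TH(s-t)\,\eta_t,\\
G&:=\tfrac12\norm y^2+\tfrac12\norm z^2+W+MR,\qquad F:=G+\sum_{i=1}^nQ_i .
\end{align*}
The term $Q_i$ pulls the current blocks $z_{ij}$ toward their keys. The term $W$ pulls the current blocks $y_t$ toward their tokens, provided that enough keys and a neighbouring token are in place. The term $R$ pushes the clock forward if the current tokens are in place, and backward if they are not. All components will share $G$, but only component $i$ will contain $Q_i$.

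\subsection{Smoothness and the initial gap}
\begin{lemma}\label{lem:smooth}
There is a universal $C_1$, independent of $M\ge4$, such that at every point and for every $I\subseteq[n]$,
\[
\Big\|\nabla\Big(W+\sum_{i=1}^nQ_i\Big)\Big\|\le C_1,\quad \norm{\nabla^2W}\le C_1,\quad \norm{\nabla^2R}\le C_1,\quad
\Big\|\nabla^2\sum_{i\in I}Q_i\Big\|\le C_1\Big(\sum_{i\in I}\alpha_i\pi_i^2\Big)^{1/2}.
\]
Moreover, $F(0)-\inf F\le(3M+18)T$.
\end{lemma}
\begin{proof}
Below, $C$ is a sufficiently large universal constant.

\emph{The function $W$.} We have $\norm{\nabla\kappa_{ij}}\le C/\sqrt{\alpha_i}$ and $\norm{\nabla^2\kappa_{ij}}\le C/\alpha_i$. The terms of $\sum_i\alpha_i\kappa_{i,j_i(t)}$ depend on disjoint blocks. Hence the gradient of this sum has norm at most $C(\sum_i\alpha_i)^{1/2}=C$, and its Hessian is block diagonal with norm at most $C$. So each term of $W$ is a product of four factors whose values and first two derivatives are universally bounded. At a given point, only the terms with $|s-t|<2$ contribute to the derivatives, and there are at most four of them.

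\emph{The function $R$.} The block $\nabla_y^2R$ is block diagonal with bounded blocks. Only the at most two indices with $|s-t|<1$ contribute to the sums in $\partial_s^2R$ and $\partial_s\nabla_yR$.

\emph{The functions $Q_i$.} Call a pair $(i,j)$ active if $i\in I$, $|s/\ell_i-j|<2$ and $\norm z<2\ell_i$. For the other pairs with $i\in I$, the function $\chi_{ij}$ and its derivatives vanish at the point. Each $i$ belongs to at most four active pairs. We have $\norm{\nabla\chi_{ij}}\le C/\ell_i$ and $\norm{\nabla^2\chi_{ij}}\le C/\ell_i^2$.

The linear functions $\zeta_{ij}:=\inp{u_{ij}}{z_{ij}}$ have orthonormal gradients. Since $\sum\zeta_{ij}^2\le\norm z^2$, and $\ell_i>\norm z/2$ for active pairs,
\[
\sum_{\rm active}\zeta_{ij}^2/\ell_i^2\le4 .
\]
With all unmarked sums taken over active pairs, the product rule gives
\begin{align*}
\nabla\sum_{i\in I}Q_i&=-\sum\sqrt{\alpha_i}\big(\chi_{ij}\nabla\zeta_{ij}+\zeta_{ij}\nabla\chi_{ij}\big),\\
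\nabla^2\sum_{i\in I}Q_i&=-\sum\sqrt{\alpha_i}\big(\nabla\zeta_{ij}\nabla\chi_{ij}^\top+\nabla\chi_{ij}\nabla\zeta_{ij}^\top+\zeta_{ij}\nabla^2\chi_{ij}\big).
\end{align*}
We bound the terms containing $\nabla\zeta_{ij}$ by orthonormality, using the Frobenius norm for the matrices. We bound the other terms by the Cauchy--Schwarz inequality. This gives
\[
\Big\|\nabla\sum_{i\in I}Q_i\Big\|\le(1+2C)\Big(\sum\alpha_i\Big)^{1/2},\qquad
\Big\|\nabla^2\sum_{i\in I}Q_i\Big\|\le4C\Big(\sum\frac{\alpha_i}{\ell_i^2}\Big)^{1/2}.
\]
The first sum on the right is at most $4$, and the second is at most $4\sum_{i\in I}\alpha_i\pi_i^2$.

\emph{The gap.} At $x=0$ we have $R=Q_i=0$ and $W\le0$, so $F(0)\le0$. Everywhere, $W\ge-16$ and $R\ge-1-2T$. Completing the square in each block gives $\frac12\norm z^2+\sum_iQ_i\ge-\frac12\sum_{i,j}\alpha_i\chi_{ij}^2\ge-2$.
\end{proof}

From now on, $M:=C_1+4$ and $C_2:=1+(M+1)C_1$. Thus $\norm{\nabla^2G}\le C_2$ and $C_1\le C_2$.

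\subsection{The gradient is large until the last token is found}
\begin{lemma}\label{lem:grad}
If $\norm{y_T-v_T}\ge1/2$, then $\norm{\nabla F(x)}>1/16$.
\end{lemma}
\begin{proof}
Suppose that $\norm{\nabla F(x)}\le1/16$. Let $k:=\lfloor s\rfloor$ and $J:=\{k,k+1\}\cap[T]$. The expression defining $F$ is nonincreasing in each gate. By the chain rule, the gates therefore contribute a nonnegative multiple of $z_{ij}-\sqrt{\alpha_i}u_{ij}$ to $\nabla_{z_{ij}}F$, and a nonnegative multiple of $y_t-v_t$ to $\nabla_{y_t}F$.

\emph{Step 1: $\Gamma_t=1$ for all $t\in J$.} Since $\nabla_zF=z+\nabla_z(W+\sum_iQ_i)$, we have $\norm z\le C_1+1<\ell_i$ for all $i$. So the factors $b(\norm z/\ell_i)$ equal $1$ near $x$. Let $t\in J$ and $j=j_i(t)$. Then $|s/\ell_i-j|\le1/\ell_i+1/2<1$, so $\chi_{ij}=1$ and
\[
\nabla_{z_{ij}}F=(1+\beta_{ij})(z_{ij}-\sqrt{\alpha_i}u_{ij})\quad\text{for some }\beta_{ij}\ge0 .
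\]
It follows that
\[
\sum_{i=1}^n\norm{z_{i,j_i(t)}-\sqrt{\alpha_i}u_{i,j_i(t)}}^2\le\frac1{256}.
\]
If $\kappa_{i,j_i(t)}<1$, the $i$th term exceeds $\alpha_i/16$. Such indices therefore have total weight at most $1/16$. Hence $\sum_i\alpha_i\kappa_{i,j_i(t)}\ge15/16$ and $\Gamma_t=1$.

\emph{Step 2: either $\eta_k=\eta_{k+1}=0$ or $\eta_k=\eta_{k+1}=1$.} Assume that one of the two is positive. Then $k\le T$, and $\theta_k=1$ or $\theta_{k+1}=1$. For $t\in J$, the first three factors in the $t$th term of $W$ are then equal to $1$. With $a:=\inp{v_t}{y_t}$, we obtain
\[
\nabla_{y_t}F=y_t-b(a)v_t+\beta_t(y_t-v_t)\quad\text{for some }\beta_t\ge0 .
\]
We have $(a-b(a))(a-1)\ge\frac12(a-1)^2$. Indeed, $b(a)=1$ if $|a|\le1$; $a-b(a)\ge a-1$ if $a>1$; and $b(a)-a\ge|a|\ge(1-a)/2$ if $a<-1$. Splitting $y_t$ into its components along and orthogonal to $v_t$, we get
\[
\inp{\nabla_{y_t}F}{y_t-v_t}\ge\tfrac12\norm{y_t-v_t}^2 .
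\]
Thus $\norm{y_t-v_t}\le1/8$ and $\eta_t=1$ for all $t\in J$. By the hypothesis of the lemma, $T\notin J$. As $k\le T$, this forces $k+1<T$. Each of $k$ and $k+1$ is therefore in $J$ or nonpositive, and so $\eta_k=\eta_{k+1}=1$.

\emph{Step 3: the clock is not stationary.} By \eqref{eq:unity} and our conventions,
\[
\partial_sR=1-2\sum_{t\in\mathbb Z}H'(s-t)\eta_t .
\]
Only $t=k$ and $t=k+1$ contribute, and their coefficients have sum one. Step 2 gives $|\partial_sR|=1$. Hence $|\partial_sF|\ge M-C_1=4$, a contradiction.
\end{proof}

\subsection{The last token is expensive to find}
\begin{lemma}\label{lem:hide}
Let $N:=TP/(10M)$ and $D\ge2(N+1)(n+1)(T+1)$. Draw the secrets independently and uniformly from the standard basis of $\R^D$. Suppose that a query $(i,x)$ returns the values and gradients of both $G$ and $Q_i$ at $x$. Then the output $\widehat x$ of any randomized algorithm that makes at most $N$ queries satisfies $\norm{\widehat y_T-v_T}\ge1/2$ with probability at least $1/2$.
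\end{lemma}
\begin{proof}
Fix the seed of the algorithm. We run it against a simulated oracle, which maintains a set of \emph{disclosed} secrets. This set is initially empty. On a query $(i,x)$, the simulated oracle does the following.
\begin{enumerate}
\item It discloses the keys $u_{ij}$ with $|s/\ell_i-j|<2$.
\item For $t\in[T]$, let $m_t$ be the sum of $\alpha_l$ over those $l$ for which $u_{l,j_l(t)}$ is disclosed. Let $t^*\in\{0,\dots,T\}$ be the largest index such that $m_t>1/2$ for all $1\le t\le t^*$. It discloses $v_1,\dots,v_{t^*}$.
\item It forms $\widetilde G$ from $G$ by replacing the gates of all undisclosed secrets by zero and deleting the terms of $W$ with $t>t^*$. It returns the values and gradients of $\widetilde G$ and $Q_i$ at $x$.
\end{enumerate}
The index $t^*$ never decreases, and every answer depends only on disclosed secrets. Call a query point \emph{lucky} if, after the disclosures for that query, a gate of some undisclosed secret is positive there. Call the output lucky if the same holds at the end of the run.

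\emph{The simulated answer is correct at a point that is not lucky.} Each replaced gate vanishes at such a point, and so does its gradient, by auxiliary fact 3. The replacement thus changes neither the value nor the gradient of $G$. Each deleted term of $W$ has constant sign, so it is enough to check that it vanishes at the point. For $t=t^*+1$, we have $\sum_l\alpha_l\kappa_{l,j_l(t)}\le m_t\le1/2$, and hence $\Gamma_t=0$. For $t\ge t^*+2$, we have $\theta_{t-1}=\theta_t=\theta_{t+1}=0$.

\emph{Lucky points are unlikely.} In the simulated run, the queries, the output, and the choice of which secret to disclose next are determined by the values disclosed earlier. Conditionally on these values, the undisclosed secrets remain independent and uniform. A gate is positive only if its secret is within distance less than $1/2$ of $y_t$, or of $z_{ij}/\sqrt{\alpha_i}$. At most one basis vector has this property. There are at most $(n+1)(T+1)$ secrets and at most $N+1$ points. So the probability that some point is lucky is at most $(N+1)(n+1)(T+1)/D\le1/2$.

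\emph{The token $v_T$ is never disclosed.} A query to component $i$ discloses at most four keys. Each of them is $u_{i,j_i(t)}$ for at most $\lceil\ell_i\rceil\le\frac54\ell_i$ values of $t$. The query therefore increases $\sum_tm_t$ by at most
\[
5\alpha_i\ell_i=5M/P,
\]
whatever $i$ is. Throughout the run, $\sum_tm_t\le5MN/P=T/2$, and so $t^*<T$.

With probability at least $1/2$, no point is lucky. The true and simulated runs then coincide. In the union bound we excluded the event that the output is within distance less than $1/2$ of an undisclosed token, so also $\norm{\widehat y_T-v_T}\ge1/2$ outside the same event.
\end{proof}

\subsection{Scaling}
Let $c_1,\dots,c_n>0$ be fixed numbers with mean one. Let $c_0:=(2048\,C_2(3M+18))^{-1}$ and $x^0=0$. For $\varepsilon\le c_0\lambda\Delta_0$, take $D$ as in Lemma~\ref{lem:hide} and set
\begin{equation}\label{eq:hard}
\rho:=\frac{64C_2\sqrt\varepsilon}\lambda,\qquad T:=\Big\lfloor\frac{c_0\lambda\Delta_0}\varepsilon\Big\rfloor,\qquad
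f_i(x):=\frac{\lambda\rho^2}{2C_2}\big(c_iG+nQ_i\big)(x/\rho).
\end{equation}

\begin{lemma}\label{lem:scale}
For every choice of the secrets, the problem \eqref{eq:hard} has $f(0)-f^*\le\Delta_0$, the function $f$ is $\lambda$-smooth, and $f_i$ is $\frac12(c_i\lambda+\lambda_i)$-smooth. If all $c_i=1$, then $f_i-f$ is $\frac12(\lambda+\lambda_i)$-smooth. An algorithm that finds an $\varepsilon$-stationary point of each of these problems makes at least $\frac{c_0}{80M}\Lambda\Delta_0/\varepsilon$ expected queries on one of them.
\end{lemma}
\begin{proof}
We have $f(x)=\frac{\lambda\rho^2}{2C_2}F(x/\rho)$. By Lemma~\ref{lem:smooth}, its initial gap is at most $\varepsilon T/(c_0\lambda)\le\Delta_0$. The Hessians of $G$ and of $\sum_iQ_i$ have norm at most $C_2$. By \eqref{eq:rates},
\[
n\norm{\nabla^2Q_i}\le C_2n\pi_i\sqrt{\alpha_i}\le C_2\lambda_i/\lambda .
\]
These bounds give the three smoothness claims. For the last one, note that $G$ cancels in $f_i-f$.

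Suppose that an algorithm makes at most $N/4$ expected queries on each problem, and draw the secrets at random. By Markov's inequality, it makes more than $N$ queries with probability at most $1/4$. A query to $f_i$ can be answered with one query to the oracle of Lemma~\ref{lem:hide}. Apply that lemma to the algorithm stopped after $\lfloor N\rfloor$ queries, and then apply Lemma~\ref{lem:grad}. With probability at least $1/4$, the output of the original algorithm satisfies
\[
\norm{\nabla f(\widehat x)}>\frac{\lambda\rho}{32C_2}=2\sqrt\varepsilon .
\]
So $\E\norm{\nabla f(\widehat x)}^2>\varepsilon$ for some choice of the secrets. It remains to note that $T\ge c_0\lambda\Delta_0/(2\varepsilon)$ and $P=\Lambda/\lambda$, which give $N/4\ge\frac{c_0}{80M}\Lambda\Delta_0/\varepsilon$.
\end{proof}

The additive term $n$ comes from a standard quadratic example.
\begin{lemma}\label{lem:n}
Let $\varepsilon\le L_-\Delta_0$. For $\xi\in\{\pm1\}^n$ and $x\in\R^n$, let
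\[
f_i(x):=\tfrac12c_iL_-\norm x^2-\sqrt{2nL_-\Delta_0}\,\xi_ix_i .
\]
Then $f$ is $L_-$-smooth and $f(0)-f^*=\Delta_0$. An algorithm that finds an $\varepsilon$-stationary point for every $\xi$ makes at least $n/2$ expected queries for some $\xi$.
\end{lemma}
\begin{proof}
The first two claims follow from $\nabla f(x)=L_-x-\sqrt{2L_-\Delta_0/n}\,\xi$. Draw $\xi$ uniformly. If a run never queries $f_i$, then flipping $\xi_i$ leaves the run unchanged. Hence $\E(\partial_if(\widehat x))^2$ is at least $2L_-\Delta_0/n$ times the probability that $f_i$ is not queried. If $\bar N$ is the expected number of queries, summing over $i$ gives $\varepsilon\ge2L_-\Delta_0(1-\bar N/n)$. Thus $\bar N\ge n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\lambda=L_-$, $\lambda_i=L_i$ and $c_i=L_i/\bar L$. Since $c_iL_-\le L_i$, the problems of Lemmas~\ref{lem:scale} and \ref{lem:n} satisfy Assumptions~\ref{as:low}--\ref{as:Li}. As $\Lambda\ge\cL_*$, the worst-case complexity is at least
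\[
\max\Big\{\frac n2,\ \frac{c_0}{80M}\frac{\cL_*\Delta_0}\varepsilon\Big\}\ge\frac{c_0}{160M}\Big(n+\frac{\cL_*\Delta_0}\varepsilon\Big).\qedhere
\]
\end{proof}

\section{Missing Proofs: Heterogeneous Similarity}
\begin{proof}[Proof of Theorem~\ref{thm:fl}]
We use Definition~\ref{def:rates} with $\lambda=\min\{L_-,\delta_n\}$ and $\lambda_i=\delta_i$.

\emph{Lower bound.} It is enough to obtain each of the three terms separately.
\begin{itemize}
\item Lemma~\ref{lem:n} with $c_i=1$ gives $\Omega(n)$, since $f_i-f$ is then linear.
\item Theorem~\ref{thm:lower} for a single $L_-$-smooth function, copied to all clients, gives $\Omega(L_-\Delta_0/\varepsilon)$.
\item If $\varepsilon\le c_0\lambda\Delta_0$, then Lemma~\ref{lem:scale} with $c_i=1$ gives $\Omega(\cL_\delta\Delta_0/\varepsilon)$. Its problems are admissible because $\lambda\le L_-$ and $\frac12(\lambda+\delta_i)\le\delta_i$. If $\varepsilon>c_0\lambda\Delta_0$, then $\cL_\delta\Delta_0/\varepsilon\le n\lambda\Delta_0/\varepsilon\le n/c_0$, and the first bound suffices.
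\end{itemize}

\emph{Upper bound for $\delta_n\ge L_-$.} Each $f_i$ is $2\delta_i$-smooth, so Corollary~\ref{cor:opt} applies with $\cL_*\le2\cL_\delta$.

\emph{Upper bound for $\delta_n<L_-$.} The functions $\varphi_i:=f_i-f_n$ are $2\delta_i$-smooth, and their average $\varphi=f-f_n$ is $\delta_n$-smooth. Let
\[
\gamma:=\frac1{8L_-},\qquad T:=\Big\lceil\frac{16L_-\Delta_0}\varepsilon\Big\rceil,\qquad q:=\Big\lceil\frac{L_-}{\delta_n}\Big\rceil\le\frac{2L_-}{\delta_n}.
\]
The method makes $T$ steps, divided into rounds of $q$ steps; the last round may be shorter. Round $t$ starts at $x^t$, repeats the step
\[
x\leftarrow x-\gamma\big(\nabla f_n(x)+g^t\big),
\]
and ends at $x^{t+1}$. Here $g^t$ is the estimator \eqref{eq:est} of $\nabla\varphi(x^t)$, applied to the functions $\varphi_i$ with the groups and samplings of Corollary~\ref{cor:opt} and $p_i=\pi_i$. It is updated only between rounds. By \eqref{eq:rates}, its constant satisfies $\cV\le4\delta_n^2$.

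Let $D_t$ be the sum of the squared step lengths in round $t$. Every point $x$ of this round, including $x^{t+1}$, satisfies $\norm{x-x^t}^2\le qD_t$. The error of the direction used at $x$ is $g^t-\nabla\varphi(x)$, and
\[
\norm{g^t-\nabla\varphi(x)}^2\le2\norm{g^t-\nabla\varphi(x^t)}^2+2\delta_n^2qD_t .
\]
By Lemma~\ref{lem:err}, the expected sum of these squared errors over all steps is at most
\[
(2\cV+2\delta_n^2)\,q^2\sum_t\E D_t\le40L_-^2\sum_t\E D_t .
\]
Since $1+\sqrt{40}<8$, inequality \eqref{eq:sum} shows that the starting point of a uniformly chosen step is $\varepsilon$-stationary.

The initialization costs $n$ queries, and the steps cost $T$ queries to client $n$. The estimator is updated at most $(T-1)/q\le16\delta_n\Delta_0/\varepsilon$ times. A gradient of $\varphi_i$ takes two queries, so an update costs at most $6\sum_i\pi_i=6\Lambda/\delta_n$ queries in expectation. The updates thus cost at most $96\Lambda\Delta_0/\varepsilon\le120\,\cL_\delta\Delta_0/\varepsilon$ expected queries in total.
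\end{proof}

\end{document}
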